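# Unconstrained Dynamic Regret with Coherent Dictionaries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study unconstrained online linear optimization against time-varying comparators built from a dictionary of features that is revealed round by round. The sparse coding bound of [ZCP23a] charges each term of such a comparator its full norm. With correlated features, that bound can be linear in $T$ when $\tilde O(\sqrt T)$ regret is attainable. We show that it suffices to pay for the distance of each term to a subspace $V$ chosen in hindsight, plus $\sqrt{\dim V}$ times the norm of the comparator. A polynomial time algorithm achieves this with coefficients and distances paired in sorted order, and an exponential time algorithm removes the sorting. We also prove a lower bound for each individual dictionary. In fixed output dimension, it shows that the first algorithm is minimax optimal up to logarithmic factors on every dictionary, every symmetric norm ball of coefficients and every energy level, simultaneously.

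## 1 Introduction

Forecasts are often assembled from many side signals, such as lagged observations, seasonal patterns and the outputs of other models. These signals arrive with the data and tend to be strongly correlated. A good forecast may therefore be a small difference of large, nearly parallel terms. This paper asks how much regret is needed to compete with such a forecast, without statistical assumptions.

We consider *Online Linear Optimization* (OLO) with a dictionary. Round $t$ has three steps.

1. The environment reveals features $h_{t,1},\dots,h_{t,N}\in\mathbb R^d$.
2. The learner predicts $x_t\in\mathbb R^d$.
3. The environment reveals $g_t\in\mathbb R^d$ with $\|g_t\|\le G$, and the learner loses $\langle g_t,x_t\rangle$.

The dynamic regret against $u=(u_1,\dots,u_T)\in\mathbb R^{dT}$ is

$$\mathrm{Regret}_T(u):=\sum_{t=1}^T\langle g_t,x_t-u_t\rangle .$$

Let $h_n\in\mathbb R^{dT}$ be the $n$-th feature over all rounds. For $u=\sum_n\hat u_nh_n$, the main theorem of Zhang, Cutkosky and Paschalidis [ZCP23a] gives, in simplified form,

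$$\mathrm{Regret}_T(u)=\tilde O\Big(G\sum_{n=1}^N|\hat u_n|\,\|h_n\|\Big).\tag{1}$$

If $u$ combines $k$ orthogonal features, this is $\tilde O(G\sqrt{kE})$, where $E=\|u\|^2$ is the *energy*. Correlated (or *coherent*) features raise two difficulties.

- Eq.(1) ignores cancellation, so the sum can be arbitrarily larger than $\sqrt{kE}$.
- Orthogonalizing the dictionary requires its future values, and generally destroys sparsity.

We replace the sum in Eq.(1) by

$$\min_{V}\Big[\sqrt{\dim V}\,\|u\|+\sum_{n=1}^N|\hat u_n|\,\mathrm{dist}(h_n,V)\Big],\tag{2}$$

where $V$ ranges over all subspaces of $\mathbb R^{dT}$. The choice $V=\{0\}$ recovers Eq.(1). Other choices charge the shared part of the features only through the energy of the comparator.

### 1.1 Contribution

We make two contributions.

- **An efficient algorithm that adapts to coherence (Section 2).** Theorem 1 achieves Eq.(2) up to logarithmic factors, with the coefficients and distances paired in sorted order. It also retains the bound of [ZCP23a], constants included, up to an arbitrarily small additive term. The algorithm runs in polynomial time and needs no advance knowledge of $T$, $V$ or the features. The improvement can be from $\Omega(T)$ to $\tilde O(\sqrt T)$.

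- **The minimax regret of every dictionary, up to logarithms (Section 3).** Theorem 2 gives a lower bound of the form (2), even for learners that see the dictionary in advance. For fixed $d$, it matches Theorem 1 on all symmetric norm balls. Theorem 3 achieves Eq.(2) itself in exponential time, and matches the lower bound on all unconditional norm balls.

### 1.2 Related work

**Unconstrained dynamic regret.** Path length bounds were obtained in [JC22], with gradient variation refinements in [ZJCZ26]. The later version [ZCP23b] of the sparse coding paper keeps the form of Eq.(1) and develops its wavelet instance. The reductions of [JO24, JROC25] measure the comparator by a Hilbert norm fixed beforehand. These guarantees do not exploit correlations discovered in the dictionary.

**Adapting to the features.** Full-matrix methods [Kot17, CO18, MK20] allow cancellation, but pay the square root of the dimension or rank of the dictionary. This corresponds to taking $V$ as the span of all features. Building on the low rank experts problem [HKLM16], ZigZag [FRS17] adapts to the empirical Rademacher complexity of an entire $\ell_1$ ball. That complexity does not decrease when the comparator has low energy. For the square loss, [Ger13] gives sparsity regret bounds for arbitrary features through an inefficient mixture. Theorem 3 starts from a linear loss analogue of that result.

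**Fixed design regression.** The closest precedents for Eq.(2) are offline. Zhang [Zha13] combines a subspace projection with constrained least squares to obtain nearly minimax estimators over $\ell_1$ balls for every design. Distances from features to a subspace also appear in the Lasso bounds of [DHL17]. Both works have the whole design available. Here it is revealed online, possibly by an adaptive adversary.

**Techniques.** Splitting a signal by a filter that nearly reproduces it goes back to Nemirovski; see [Ost24] for an account. We select such a filter by a potential method from online load balancing and covering [AAF+97, ABC+16]. Approximating symmetric norms through top-$j$ sums and Orlicz functions is also used in [KMS24]. The sparsification in Section 3 combines Maurey's method [Pis81] with the rounding idea of [Ban19].

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. For $b\in\mathbb R^N$, let $b_{(1)}\ge\dots\ge b_{(N)}$ be its sorted *absolute* values, and let $\mathrm{top}_j(b)=b_{(1)}+\dots+b_{(j)}$. The orthogonal projection onto $V$ is $P_V$. Logarithms are natural unless a base is shown. The letter $C$ and the notation $O(\cdot)$ involve absolute constants only, while $\tilde O(\cdot)$ also hides logarithmic factors.

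## 2 Coherence adaptive dynamic regret

Section 2.1 states the baseline precisely, Section 2.2 develops the algorithm, and Section 2.3 gives a consequence for regression. Proofs are in Appendix A.

### 2.1 Setting

Let $\mathcal H\in\mathbb R^{dT\times N}$ have columns $h_1,\dots,h_N$. For a subspace $V$, define $\rho(V)\in\mathbb R^N$ by $\rho_n(V)=\mathrm{dist}(h_n,V)$. Given a hyperparameter $\varepsilon>0$ and coefficients $\hat u\in\mathbb R^N$, let

$$\Lambda=\log\big(e+N+\|\mathcal H\|_F+\|\hat u\|_1+\varepsilon^{-1}\big).$$

Our *baseline* is Algorithm 2 of [ZCP23a], with hyperparameters $\hat\varepsilon_n>0$. By Theorem 1 of that paper, for nonzero features and any decomposition $u=u^{(0)}+\sum_{n\ge1}u^{(n)}$ with $u^{(n)}\in\mathrm{span}(h_n)$, its regret is at most

$$2G\mathcal E+\sqrt2GU\Big[\sqrt{\log_+\tfrac{U}{\sqrt2\mathcal E}}+\sqrt{\mathrm{KL}(\mu\|\pi)}+2\Big]+G\sum_{t=1}^T\|u^{(0)}_t\|.$$

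Here $\mathcal E=\sum_n\hat\varepsilon_n\|h_n\|$, $U=\sum_{n\ge1}\|u^{(n)}\|$, $\pi_n=\hat\varepsilon_n\|h_n\|/\mathcal E$ and $\mu_n=\|u^{(n)}\|/U$. Let $\mathrm B_T(u)$ be the infimum of this expression over all decompositions.

We use the summation principle of [Cut19]: when predictions and comparators are both added, regrets add. The subroutines and lemmas below assume $G=1$. In general they receive $g_t/G$.

### 2.2 Main result

The algorithm transforms the dictionary online and runs static learners on the result. One static learner suffices for the whole paper.

**Static subroutine.** Algorithm 1 uses the Vovk–Azoury–Warmuth forecast [Vov01, AW01] to place bets in the style of [OP16]. Guarantees of this type are known [CO18, MK20], and we prove the version we need.

> **Algorithm 1: Ridge betting.**
>
> **Require:** a ridge parameter $\eta>0$ and initial wealth $\varepsilon'>0$.
>
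> Set $A_0=\eta I$, $c_0=0$ and $W_0=\varepsilon'$. In round $t$:
>
> 1. Receive a matrix $X_t$ with $d$ rows. Set $A_t=A_{t-1}+X_t^\top X_t$ and $v_t=X_tA_t^{-1}c_{t-1}$.
> 2. Predict $x_t=W_{t-1}\tanh(\|v_t\|)\,v_t/\|v_t\|$, or $0$ if $v_t=0$.
> 3. Receive $g_t$. Set $c_t=c_{t-1}-X_t^\top g_t$ and $W_t=W_{t-1}-\langle g_t,x_t\rangle$.

**Lemma 2.1.** *Let $X$ stack $X_1,\dots,X_T$. For every $\theta$, with $\nu^2=\|X\theta\|^2+\eta\|\theta\|^2$, Algorithm 1 guarantees*

$$\mathrm{Regret}_T(X\theta)\le\varepsilon'+\nu\sqrt{\log\det(I+X^\top X/\eta)+2\log(1+\nu/\varepsilon')}.$$

**Causal smoothers.** Call $S\in\mathbb R^{dT\times dT}$ *causal* if it is block lower triangular with $d\times d$ blocks. We identify its $t$-th block row with $S_t\in\mathbb R^{d\times dt}$. Define the residual features $e_n=(I-S)h_n$. Every $z=\mathcal H\hat u$ satisfies

$$z=Sz+\sum_{n=1}^N\hat u_ne_n.\tag{3}$$

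The first term is a linear model whose feature matrix is $S$ and whose coefficient vector is *the comparator itself*. Lemma 2.1 learns it at a cost of about $\|S\|_F\|z\|$. The remaining terms cost about $\sum_n|\hat u_n|\|e_n\|$. By causality, all these features are available when needed.

Taking $S=P_V$ would give Eq.(2), but projections are generally not causal. The next lemma provides a substitute.

**Lemma 2.2.** *For every subspace $V$ and $\gamma>0$, there is a causal $S^*$ such that*

$$\|S^*\|_F^2\le\dim V\cdot\log(1+\gamma^{-2}),\qquad \|(I-S^*)h\|\le\mathrm{dist}(h,V)+\gamma\|h\|\quad\text{for all }h.$$

**Choosing the smoother online.** The matrix $S^*$ still depends on the unknown $V$. However, both $\|S\|_F^2$ and $\|e_n\|^2$ are sums over block rows, and the learner sees the cost of a row before choosing it. Selecting $S$ is thus a load balancing problem, with one load per feature.

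Let $q=\lceil\log_2N\rceil+2$ and $\mathcal J=\{1,2,4,\dots\}\cap[1,N]$. A *profile* is a list $\delta=(\delta_j)_{j\in\mathcal J}$ of integer powers of two with $\delta_{2j}\in\{\delta_j,\delta_j/2\}$. The entry $\delta_j$ guesses the average of the $j$ largest residual norms. There are at most $N$ profiles with a given $\delta_1$.

For a profile $\delta$ and a budget $M\ge1$, define

$$b_0=\frac{\delta_1}{2N},\qquad\psi_0(x)=\int_0^x\min(y^{q-1},1)\,dy,\qquad\psi(x)=\frac Mq\sum_{j\in\mathcal J}\frac1j\,\psi_0\Big(\frac x{\delta_j}\Big).$$

> **Algorithm 2: Sparse coding with a learned smoother.**
>
> **Require:** a budget $M$, a profile $\delta$ and $\varepsilon'>0$.
>
> Start copies $\mathcal A_0,\dots,\mathcal A_N$ of Algorithm 1 with wealth $\varepsilon'$. Use $\eta=M$ for $\mathcal A_0$ and $\eta=b_0^2$ for the others. Set $b_{0,n}=b_0$. In round $t$:
>
> 1. Receive the features. Find $S_t\in\mathbb R^{d\times dt}$ with $\|\nabla F_t(S_t)\|_F\le1/(2t)$, where
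> $$F_t(s)=\tfrac12\|s\|_F^2+\sum_{n=1}^N\psi\Big(\sqrt{b_{t-1,n}^2+\|h_{t,n}-s\,h_{1:t,n}\|^2}\Big).$$
> 2. Set $e_{t,n}=h_{t,n}-S_th_{1:t,n}$ and $b_{t,n}=\sqrt{b_{t-1,n}^2+\|e_{t,n}\|^2}$.
> 3. Give $S_t$ to $\mathcal A_0$ and $e_{t,n}$ to $\mathcal A_n$. Predict the sum of their outputs, then pass them $g_t$.

The features of $\mathcal A_0$ are padded with zero columns. Padding does not affect its predictions, so $T$ need not be known.

**Lemma 2.3.** *Suppose some causal $S^*$, with residual norms $b_n^*=\|(I-S^*)h_n\|$, satisfies*

$$\|S^*\|_F^2\le M,\qquad\mathrm{top}_j(b^*)\le\frac{j\delta_j}{4\sqrt q}\quad\text{for all }j\in\mathcal J.$$

*Then the smoother $S$ and the vector $b=(b_{T,n})_n$ of Algorithm 2 satisfy*

$$\|S\|_F^2\le4M,\qquad\mathrm{top}_j(b)\le7q\,j\delta_j\quad\text{for all }j\in\mathcal J.$$

**The full algorithm.** It remains to try all relevant budgets and profiles.

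> **Algorithm 3: Coherence adaptive sparse coding.**
>
> **Require:** $\varepsilon>0$.
>
> For each $L\in\{1,2,4,\dots\}$, each $m\in\mathcal J$ and each profile with $2^{-L}\le\delta_1\le2^L$, start a fresh copy of Algorithm 2 in round $L$, with $M=4mL$ and $\varepsilon'=\varepsilon/(12L^2N^3)$.
>
> Predict the sum of the outputs of all running copies and of the baseline.

**Theorem 1.** *For all $T$, all $u\in\mathbb R^{dT}$, all $\hat u\in\mathbb R^N$ and all nonzero subspaces $V\subseteq\mathbb R^{dT}$, with $z=\mathcal H\hat u$, Algorithm 3 guarantees*

$$\mathrm{Regret}_T(u)\le\mathrm B_T(u-z)+2G\varepsilon+CG\Big[\Lambda\sqrt{\dim V}\,\|z\|+\sqrt\Lambda\,\log^{3/2}(2N)\sum_{j=1}^N\hat u_{(j)}\,\rho_{(j)}(V)\Big].$$

*Round $t$ takes a number of real arithmetic operations and elementary function evaluations polynomial in $d$, $t$, $N$ and $\log(2+\|\mathcal H\|_F)$.*

Setting $\hat u=0$ recovers the baseline bound up to $2G\varepsilon$. To interpret the new terms, take $u=z$ and bound every distance by the largest one. Apart from the tunable term $\mathrm B_T(0)+2G\varepsilon$, the regret is

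$$\tilde O\Big(G\min_{m\ge1}\big[\sqrt{mE}+\|\hat u\|_1w_m\big]\Big),\qquad w_m:=\min_{\dim V\le m}\max_n\mathrm{dist}(h_n,V).\tag{4}$$

So the feature norms in Eq.(1) are replaced by the *Kolmogorov widths* $w_m$ of the realized dictionary. The following examples take $d=G=1$.

**Example: a common factor.** Let $f,\phi_1,\dots,\phi_{T-1}\in\{\pm1\}^T$ be the rows of a Hadamard matrix. Set $h_n=(f+\phi_n/\sqrt T)/2$, and for $i\ne j$ consider

$$u=\phi_i-\phi_j=2\sqrt T\,(h_i-h_j).$$

Every feature is at distance $1/2$ from $\mathrm{span}(f)$, so Theorem 1 gives $\tilde O(\sqrt T)$ regret. The earlier bounds are linear.

- The vector $y=u/2$ has $\|y\|_\infty\le1$ and $|\langle y,h_n\rangle|\le\|h_n\|$. Every decomposition thus satisfies $T=\langle y,u\rangle\le U+\sum_t|u_t^{(0)}|$. Hence $\mathrm B_T(u)\ge T$.
- The dictionary has rank $T-1$, so $\sqrt{\mathrm{rank}}\,\|u\|=\Theta(T)$.
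- Consider a bound $\sqrt{u^\top\Sigma u\cdot\mathrm{tr}\,\Sigma^{-1}}$, as in [JO24]. Our comparators include $T/2-1$ orthogonal directions. One of these unit directions $v$ has $v^\top\Sigma^{-1}v\le\mathrm{tr}\,\Sigma^{-1}/(T/2-1)$. Since $(v^\top\Sigma v)(v^\top\Sigma^{-1}v)\ge1$, the bound is $\Omega(T)$ on that comparator, for every $\Sigma\succ0$.

**Example: Boolean features.** Suppose the realized features form a subset of $\{0,1\}^T$ with VC dimension $v\ge1$. Haussler's theorem [Hau95] covers such a set by $e(v+1)(2e/\alpha)^v$ Hamming balls of radius $\alpha T$. Hence $w_m=O(\sqrt T\,m^{-1/(2v)})$. For $E\le T$ and $\|\hat u\|_1\le B$ with $B\ge1$, Eq.(4) gives

$$\tilde O\big(B^{v/(v+1)}\sqrt T\big),$$

whereas the sum in Eq.(1) can be of order $B\sqrt T$. The learner is told neither $v$ nor the class. For the step features $h_{t,n}=\mathbf 1[t\ge n]$ and a bounded comparator of path length $P$, this is the optimal $\sqrt{T(1+P)}$ rate [ZLZ18] up to logarithms, obtained without a wavelet basis.

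### 2.3 Application to the square loss

The subspace may also contain the predictions of another learner. Stacking learners in this way yields a fast rate.

**Corollary 2.4.** *Suppose $T$ is known, $\|h_{t,n}\|\le1$, and a target $y_t$ with $\|y_t\|\le1$ is revealed after each prediction. A polynomial time algorithm guarantees, for all $\hat u$ and all nonzero $V$,*

$$\|x-y\|^2-\|\mathcal H\hat u-y\|^2\le C\log^2(e+NT+\|\hat u\|_1)\Big[\dim V+\sum_{j}\hat u_{(j)}\rho_{(j)}(V)\Big].$$

Up to logarithms, the extreme choices of $V$ give the two regimes $N$ and $\|\hat u\|_1\sqrt T$ of online regression on $\ell_1$ balls [GY14]. Intermediate choices adapt to the realized design.

## 3 Optimality for every dictionary

A lower bound for one hard dictionary would leave room for large improvements on others. We therefore fix an arbitrary $\mathcal H$. Proofs are in Appendix B.

### 3.1 Lower bound

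Call a nonempty compact convex set $K\subset\mathbb R^N$ *solid* if it is closed under changing signs and decreasing absolute values of coordinates. Boxes and unconditional norm balls are solid. For $r>0$, define

$$\Gamma(K,r)=\min_V\Big[r\sqrt{\dim V}+\max_{\hat u\in K}\sum_n|\hat u_n|\rho_n(V)\Big].$$

**Theorem 2.** *Fix $\mathcal H$, a solid set $K$ and $r>0$. For every deterministic learner, even one that knows all three, there are gradients and a vector $\hat u\in K$ with $\|\mathcal H\hat u\|\le r$ such that*

$$\mathrm{Regret}_T(\mathcal H\hat u)\ge\frac{G\,\Gamma(K,r)}{36\sqrt{d\log(eN)}}.$$

If $K$ is also permutation invariant, sorting does not change the maximum in $\Gamma$. Theorem 1 then bounds the regret on the same class by

$$\mathrm B_T(0)+2G\varepsilon+CG\Lambda^2\,\Gamma(K,r),$$

with $\Lambda$ maximized over $K$. If the minimizing subspace is $\{0\}$, this follows by using any line and $\|\mathcal H\hat u\|\le\Gamma(K,r)$.

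For fixed $d$, Algorithm 3 is therefore optimal up to logarithmic factors and its tunable additive term, for all such $(\mathcal H,K,r)$ at once.

### 3.2 Removing the sorting

Without a limit on computation, permutation invariance is unnecessary.

> **Algorithm 4: All supports.**
>
> For each $L\in\{1,2,4,\dots\}$ and each nonempty $J\subseteq\{1,\dots,N\}$, start Algorithm 1 in round $L$ on the features in $J$, with $\eta=2^{-L}$ and $\varepsilon'=\varepsilon(2N)^{-|J|}/(2L)$.
>
> Predict the sum of the outputs of all running copies and of the baseline.

**Theorem 3.** *For all $T$, $u$, $\hat u$ and $V$, with $z=\mathcal H\hat u$, Algorithm 4 guarantees*

$$\mathrm{Regret}_T(u)\le\mathrm B_T(u-z)+2G\varepsilon+CG\sqrt\Lambda\Big[\sqrt{\dim V}\,\|z\|+\sum_n|\hat u_n|\rho_n(V)\Big].$$

Apart from the additive term, this matches Theorem 2 on every solid set within a factor $O(\sqrt{d\Lambda\log(eN)})$.

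**Sketch of the analysis.** Algorithm 4 has regret about $\sqrt{k\Lambda}\,\|\mathcal H\theta\|$ against every $k$-sparse $\theta$. We write $\hat u$ as the mean of a random $O(1+\dim V)$-sparse vector that leaves $P_Vz$ unchanged. Only the distances to $V$ then contribute to its variance. Since regret is affine in the comparator, averaging gives the result.

## 4 Conclusion

The sparse coding bound can be strengthened by discounting a subspace chosen in hindsight. For fixed output dimension, the resulting bounds are nearly minimax on every dictionary, so seeing the features in advance helps by logarithmic factors only. Two gaps remain.

- The upper bounds have no explicit dependence on $d$, while the lower bound loses $\sqrt d$. The logarithmic factors are not matched either.
- We do not know whether Theorem 3 can be achieved in polynomial time. It contains sparse prediction with an arbitrary design, and related regression problems are conditionally hard [ZWJ14].

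# Appendix

**Organization.** Appendix A proves the results of Section 2, and Appendix B those of Section 3. By scaling, $G=1$ throughout.

## A Detail on the efficient algorithm

### A.1 The static subroutine

*Proof of Lemma 2.1.* For $|\alpha|\le1$ and $s\ge0$, convexity gives $e^{\alpha s}\le\cosh s+\alpha\sinh s$. Since $\cosh s\le e^{s^2/2}$, we get $1+\alpha\tanh s\ge e^{\alpha s-s^2/2}$. Thus the wealth stays positive, and

$$2\log(W_t/W_{t-1})\ge-2\langle g_t,v_t\rangle-\|v_t\|^2.$$

Let $Q_t=c_t^\top A_t^{-1}c_t$ and $w=A_t^{-1}c_{t-1}$. Then

$$Q_{t-1}\ge2\langle c_{t-1},w\rangle-w^\top A_{t-1}w=c_{t-1}^\top A_t^{-1}c_{t-1}+\|v_t\|^2.$$

Expanding $Q_t$ therefore gives

$$Q_t-Q_{t-1}\le-2\langle g_t,v_t\rangle-\|v_t\|^2+g_t^\top X_tA_t^{-1}X_t^\top g_t.$$

The last term is at most $\mathrm{tr}(I-A_t^{-1}A_{t-1})\le\log\det A_t-\log\det A_{t-1}$.

Put $D=\log\det(I+X^\top X/\eta)$ and $s=\sqrt{Q_T}$. Summing over $t$ yields $W_T\ge\varepsilon'e^{(s^2-D)/2}$. As $\nu^2=\theta^\top A_T\theta$,

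$$\mathrm{Regret}_T(X\theta)=\varepsilon'-W_T+\langle c_T,\theta\rangle\le\varepsilon'+\nu s-\varepsilon'e^{(s^2-D)/2}.$$

Let $s_0=\sqrt{D+2\log(1+\nu/\varepsilon')}$. If $s\le s_0$, the claim follows. Otherwise it follows from

$$\varepsilon'e^{(s^2-D)/2}\ge\nu e^{(s^2-s_0^2)/2}\ge\nu e^{(s-s_0)^2/2}\ge\nu(s-s_0).\qquad\square$$

### A.2 From subspaces to causal smoothers

*Proof of Lemma 2.2.* Let $R$ be the inverse of the lower triangular Cholesky factor of $I+\gamma^{-2}P_V$. Then $R$ is lower triangular with positive diagonal, and $R^\top R=(I+\gamma^{-2}P_V)^{-1}$. Set $S^*=I-R$. For every $h$,

$$\|Rh\|^2=\mathrm{dist}(h,V)^2+\frac{\|P_Vh\|^2}{1+\gamma^{-2}},$$

which gives the residual bound. Since $\|R\|_F^2\le dT$ and $1-x\le-\log x$,

$$\|I-R\|_F^2\le2\sum_i(1-R_{ii})\le-2\log\det R=\dim V\cdot\log(1+\gamma^{-2}).\qquad\square$$

### A.3 Analysis of the online smoother

*Proof of Lemma 2.3.* The function $\psi_0$ equals $x^q/q$ on $[0,1]$ and $x-1+1/q$ on $[1,\infty)$. Consequently $\psi$ is convex and increasing, and

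$$\psi_0(x)\ge\max(0,x-1),\qquad x\psi_0'(x)=\min(x^q,x),\qquad x\psi'(x)\le q\psi(x).$$

**Step 1: first order condition.** Let $p_{t,n}=\psi'(b_{t,n})/b_{t,n}$ and $e_n^*=(I-S^*)h_n$. We have

$$\nabla F_t(S_t)=S_t-\sum_np_{t,n}e_{t,n}h_{1:t,n}^\top,\qquad(S_t-S_t^*)h_{1:t,n}=e^*_{t,n}-e_{t,n}.$$

Take the inner product of the gradient with $S_t-S_t^*$ and sum over $t$. By Cauchy–Schwarz and $\sum_t(2t)^{-2}\le1$,

$$\langle S,S-S^*\rangle+\sum_nZ_n\le\|S-S^*\|_F,\qquad Z_n:=\sum_tp_{t,n}\langle e_{t,n},e_{t,n}-e^*_{t,n}\rangle.$$

Now use $2\langle S,S-S^*\rangle=\|S\|_F^2+\|S-S^*\|_F^2-\|S^*\|_F^2$ and $2x\le1+x^2$. This gives

$$\tfrac12\|S\|_F^2+\sum_nZ_n\le\tfrac12(M+1)\le M.\tag{5}$$

**Step 2: one feature.** Put $\beta_n=2\sqrt q\,b_n^*$. By assumption, $\mathrm{top}_j(\beta)\le j\delta_j/2$ for $j\in\mathcal J$. In particular, $\beta_n\le Nb_0$. Fix $n$ and drop it from the notation. By convexity,

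$$\sum_tp_t\|e_t\|^2=\sum_t\psi'(b_t)\frac{b_t^2-b_{t-1}^2}{b_t}\ge\sum_t\psi'(b_t)(b_t-b_{t-1})\ge\psi(b_T)-\psi(b_0).$$

Next we bound the cross terms. They vanish if $\beta=0$, so assume $\beta>0$.

The rounds with $b_t<\beta$ form an initial segment. On it, $\sum\|e_t\|^2/b_t^2\le\sum\log(b_t^2/b_{t-1}^2)\le2\log N$. Cauchy–Schwarz gives

$$\sum_{t:\,b_t<\beta}p_t\langle e_t,e_t^*\rangle\le\psi'(\beta)\,b^*\sqrt{2\log N}\le\beta\psi'(\beta).$$

In the remaining rounds, $p_t\le q\psi(b_t)/b_t^2\le q\psi(b_T)/\beta^2$. Hence

$$\sum_{t:\,b_t\ge\beta}p_t\langle e_t,e_t^*\rangle\le\tfrac12\sum_tp_t\|e_t\|^2+\frac{q\psi(b_T)(b^*)^2}{2\beta^2}=\tfrac12\sum_tp_t\|e_t\|^2+\tfrac18\psi(b_T).$$

Combining these three displays and restoring $n$,

$$Z_n\ge\tfrac38\psi(b_{T,n})-\tfrac12\psi(b_0)-\beta_n\psi'(\beta_n).\tag{6}$$

**Step 3: summing over features.** We have $|\mathcal J|\le q$ and $N2^{-q}\le1/4$. Also $\delta_j\ge\delta_1/N$, so $b_0/\delta_j\le1/2$. Therefore $N\psi(b_0)\le M/4$.

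For $j\in\mathcal J$, the $j$ largest values of $x_n=\beta_n/\delta_j$ sum to at most $j/2$. Each of the others is then at most $1/2$. Thus $\sum_n\min(x_n^q,x_n)\le j/2+1/4\le3j/4$, and so $\sum_n\beta_n\psi'(\beta_n)\le3M/4$.

Substituting Eq.(6) into Eq.(5),

$$\tfrac12\|S\|_F^2+\tfrac38\sum_n\psi(b_{T,n})\le M+\tfrac M8+\tfrac{3M}4\le2M.$$

Hence $\|S\|_F^2\le4M$ and $\sum_n\psi(b_{T,n})\le6M$. Keeping only the $j$-th summand of $\psi$,

$$\frac{\mathrm{top}_j(b)}{\delta_j}-j\le\sum_n\psi_0(b_{T,n}/\delta_j)\le6qj.\qquad\square$$

### A.4 Proof of the main result

*Proof of Theorem 1.* Level $L$ contains at most $3LN^2$ copies of Algorithm 2, each with at most $2N$ static learners. Their initial wealth totals at most $\varepsilon/(2L)$. The total over all levels is at most $\varepsilon$.

We assign the comparator $u-z$ to the baseline, $z$ to one copy of Algorithm 2, and $0$ to all others. All the terms $\varepsilon'$ from Lemma 2.1 together cost at most $\varepsilon$. It remains to choose the copy and bound its other terms.

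**Choosing the copy.** We may assume $\dim V\le N$, since otherwise an $N$-dimensional subspace containing all features gives a smaller bound. Choose $m\in\mathcal J$ with $m\le\dim V<2m$. Choose a power of two $L\in[C_0\Lambda,2C_0\Lambda)$, where $C_0\ge10$ is an absolute constant fixed below.

Before round $L$ the copy predicts zero, which costs at most $\sum_{t<L}\|z_t\|\le\sqrt L\|z\|$. This settles the case $T<L$. Otherwise, restrict the features, $z$ and $V$ to rounds $L,\dots,T$. Restriction increases no dimension, norm or distance. We keep writing $\rho=\rho(V)$ for the original distances.

Put $\kappa=2^{-L/2}(1+\|\mathcal H\|_F)$. Lemma 2.2 with $\gamma=2^{-L/2}$ gives a causal $S^*$ with

$$\|S^*\|_F^2\le4mL=M,\qquad b_n^*\le\rho_n+\kappa.$$

Let $\delta_j$ be the smallest power of two that is at least $4\sqrt q\,(\kappa+\mathrm{top}_j(\rho)/j)$. Doubling $j$ multiplies the latter quantity by a number in $[1/2,1]$, so $\delta$ is a profile. Moreover,

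$$2^{-L}\le\delta_1\le16\sqrt q\,(1+\|\mathcal H\|_F)\le2^L.$$

The copy $(L,m,\delta)$ therefore exists, and Lemma 2.3 applies to it. For $j\in\mathcal J$ it gives $\mathrm{top}_j(b)\le56q^{3/2}(j\kappa+\mathrm{top}_j(\rho))$. Rounding $j$ down to a power of two extends this to all $j\le N$, with the constant $112$.

Set $\hat u_{(N+1)}=0$. By rearrangement and summation by parts,

$$\sum_n|\hat u_n|b_n\le\sum_j(\hat u_{(j)}-\hat u_{(j+1)})\,\mathrm{top}_j(b)\le112q^{3/2}\Big(\kappa\|\hat u\|_1+\sum_j\hat u_{(j)}\rho_{(j)}\Big).\tag{7}$$

**Bounding its regret.** Split $z$ by Eq.(3) and apply Lemma 2.1 to each term.

- For $\mathcal A_0$, take $\theta=z$. Then $\nu\le\sqrt{5M}\|z\|$, and the log-determinant is at most $\|S\|_F^2/M\le4$.
- For $\mathcal A_n$, take $\theta=\hat u_n$. Then $\nu=|\hat u_n|b_n$, and the log-determinant is $2\log(b_n/b_0)\le2\log(14qN)$.

Since $\|z\|\le\|\hat u\|_1\|\mathcal H\|_F$ and $b_n\le7q2^L$, every $\log(1+\nu/\varepsilon')$ is $O(L)$. The copy thus contributes

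$$O\Big(L\sqrt m\,\|z\|+\sqrt L\sum_n|\hat u_n|b_n\Big).$$

Insert Eq.(7). The term involving $\kappa$ is $O(\sqrt L\,q^{3/2}2^{-L/2}e^{2\Lambda})$. For a sufficiently large absolute $C_0$, it is at most $e^{-\Lambda}\le\varepsilon$. This proves the regret bound.

**Computation.** In round $t$, there are $O(tN\log(2N))$ running copies. Apart from finding $S_t$, each performs linear algebra in polynomial dimension.

The function $F_t$ is 1-strongly convex, and its gradient has Lipschitz constant at most $\ell=1+M\|\mathcal H\|_F^2/b_0^2$. Its minimizer has norm at most $\sqrt d$, because $s=[0\;\;I_d]$ makes all new residuals zero. Any point with optimality gap at most $1/(8\ell t^2)$ has gradient norm at most $1/(2t)$. The ellipsoid method finds such a point in time polynomial in $d$, $t$, $N$ and $\log\ell$. Finally, $\log\ell=O(L+\log N+\log(2+\|\mathcal H\|_F))$, and $L$ is at most the current round. $\square$

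### A.5 The square loss

*Proof of Corollary 2.4.* Use $k=\lceil\log_2T\rceil+1$ layers, and set $w^0=0$. Layer $i$ runs Algorithm 3 on the dictionary $(\mathcal H,\sqrt T\,w^{i-1})$ with $G=2$ and $\varepsilon=1$. We omit the baseline, which removes the term $\mathrm B_T(0)$ from Theorem 1.

If layer $i$ outputs $x_t^i$, let $w_t^i$ be the projection of $w_t^{i-1}+x_t^i$ onto the unit ball. Return the gradient $g_t^i=w_t^i-y_t$ to that layer. The final prediction is $x=\sum_{i=1}^k2^iw^i/\sum_{i=1}^k2^i$.

Let $z=\mathcal H\hat u$, $D_i=\|w^i-z\|$ and $\Delta_i=\|w^i-y\|^2-\|z-y\|^2$. Since $y_t$ is in the unit ball, the projection inequality gives

$$\Delta_i+D_i^2=2\langle g^i,w^i-z\rangle\le2\langle g^i,x^i-(z-w^{i-1})\rangle.$$

Apply Theorem 1 with coefficients $(\hat u,-T^{-1/2})$ and subspace $V+\mathrm{span}(w^{i-1})$. The new feature has distance zero. The sorted sum is a seminorm of the coefficients, so it increases by at most $T^{-1/2}\rho_{(1)}(V)\le1$. The energy term involves $D_{i-1}$, and Young's inequality yields

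$$\Delta_i+D_i^2\le\tfrac12D_{i-1}^2+Q,$$

where $Q$ has the order of the claimed bound.

Multiply by $2^i$ and sum, so that the $D_i$ terms telescope. By convexity, the regret of $x$ is at most $Q+\|z\|^2/T$. If $\|z\|\le3\sqrt T$, this is at most $Q+9$. Otherwise $\|z-y\|\ge2\sqrt T\ge\|x-y\|$, and the regret is nonpositive. $\square$

## B Detail on optimality

### B.1 Proof of the lower bound

*Proof of Theorem 2.* Write $\Gamma=\Gamma(K,r)$. If $\Gamma<r$, the minimum is attained at $V=\{0\}$, and decreasing $r$ to $\Gamma$ leaves it unchanged. So we may assume $r\le\Gamma$.

**Step 1: relaxing subspaces to matrices.** For any $S\in\mathbb R^{dT\times dT}$, let $V$ be spanned by the right singular vectors of $I-S$ with singular value below $1/2$. Each such unit vector $v$ has $\|Sv\|>1/2$, so $\dim V\le4\|S\|_F^2$. Also $\mathrm{dist}(h,V)\le2\|(I-S)h\|$ for every $h$. Therefore

$$\frac\Gamma2\le\inf_S\Big[r\|S\|_F+\max_{a\in K}\sum_n|a_n|\,\|(I-S)h_n\|\Big].\tag{8}$$

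**Step 2: duality.** Let $\mathcal Y$ consist of all tuples $(y_1,\dots,y_N)$ of vectors in $\mathbb R^{dT}$ with $(\|y_n\|)_n\in K$. It is compact and convex because $K$ is solid. With $Q=\sum_nh_ny_n^\top$, the right side of Eq.(8) equals

$$\inf_S\max_{y\in\mathcal Y}\big[r\|S\|_F+\mathrm{tr}\,Q-\mathrm{tr}(SQ)\big].$$

The bracket is continuous, convex in $S$ and affine in $y$, so the minimax theorem allows exchanging the two operations. The infimum over $S$ is $\mathrm{tr}\,Q$ when $\|Q\|_F\le r$, and $-\infty$ otherwise. Hence some $y\in\mathcal Y$ satisfies

$$\|Q\|_F\le r,\qquad\tau:=\mathrm{tr}\,Q\ge\Gamma/2\ge r/2.$$

**Step 3: random signs.** Let $\xi$ be uniform on $\{\pm1\}^{dT}$. Set $\theta_n=\langle y_n,\xi\rangle$, so that $\mathcal H\theta=Q\xi$. The variable $Z=\langle\xi,Q\xi\rangle$ satisfies

$$\mathbb EZ=\tau,\qquad\mathbb EZ^2\le\tau^2+2\|Q\|_F^2\le9\tau^2.$$

Put $\lambda=9\sqrt{\log(eN)}$. Let $\Omega$ be the event that $\|Q\xi\|\le\lambda r$ and $|\theta_n|\le\lambda\|y_n\|$ for all $n$. By the Markov and Hoeffding inequalities,

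$$\mathbb P(\Omega^c)\le\lambda^{-2}+2Ne^{-\lambda^2/2}\le1/36.$$

Cauchy–Schwarz then gives $\mathbb E[Z\mathbf 1_\Omega]\ge\tau-3\tau/6=\tau/2$.

Take $g=-\xi/\sqrt d$ and $\hat u=\mathbf 1_\Omega\,\theta/\lambda$. Then $\|g_t\|=1$, $\hat u\in K$ and $\|\mathcal H\hat u\|\le r$. The learner's expected loss is zero, so

$$\mathbb E\,\mathrm{Regret}_T(\mathcal H\hat u)=\frac{\mathbb E[Z\mathbf 1_\Omega]}{\lambda\sqrt d}\ge\frac{\Gamma}{4\lambda\sqrt d}.$$

Some sign vector attains at least this value. $\square$

### B.2 Sparsification relative to a subspace

**Lemma B.1.** *Let $\hat u\ne0$ and $m=\dim V$. Choose positive numbers $\sigma_n\ge\rho_n(V)$, and put $R=\sum_n|\hat u_n|\sigma_n$. There is a random vector $\theta$, taking finitely many values, with at most $3(m+2)$ nonzero entries and*

$$\mathbb E\theta=\hat u,\qquad\|\theta\|_1=\|\hat u\|_1,\qquad\mathbb E\|\mathcal H\theta-\mathcal H\hat u\|^2\le\frac{2R^2}{m+2}.$$

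*Proof.* After changing the signs of features, assume $\hat u\ge0$. Put $s=m+2$. We run a martingale starting at $\theta=\hat u$, in the coordinates $y_n=\sigma_n\theta_n$. Call $n$ *active* if $0<y_n<R/s$.

Suppose $k>2s$ indices are active. Consider changes $\Delta$ of the active coordinates of $y$ that preserve $\sum_ny_n$, $\sum_n\theta_n$ and $P_V\mathcal H\theta$. They form a space of dimension at least $k-s>k/2$.

Such a change moves $\mathcal H\theta$ by $B\Delta$, where the $k$ columns $(I-P_V)h_n/\sigma_n$ of $B$ have norm at most one. Since $\|B\|_F^2\le k$, an orthonormal basis of this space contains a vector $\Delta$ with $\|B\Delta\|^2\le2$.

Move along $\Delta$ or $-\Delta$ until an active coordinate reaches $0$ or $R/s$. Choose the two probabilities so that the step has mean zero. Each step deactivates an index, so the process stops with at most $2s$ active indices.

Throughout, $\theta\ge0$, $\sum_n\theta_n=\|\hat u\|_1$ and $\sum_ny_n=R$. At most $s$ indices can have $y_n\ge R/s$, so the final support has size at most $3s$.

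Only initially active coordinates move, and they stay in $[0,R/s]$. Hence $\mathrm{Var}(y_n)\le(R/s)\,\mathbb Ey_n$. By orthogonality of martingale increments,

$$\mathbb E\|\mathcal H\theta-\mathcal H\hat u\|^2\le2\sum_n\mathrm{Var}(y_n)\le2R^2/s.\qquad\square$$

### B.3 Proof of the unsorted bound

*Proof of Theorem 3.* Assign $u-z$ to the baseline, and let $\mathcal R(\cdot)$ be the regret of the sum of the other learners. Their total initial wealth is at most $\varepsilon$, because $\sum_{J\ne\emptyset}(2N)^{-|J|}\le e^{1/2}-1$ and $\sum_L1/(2L)=1$. This settles the case $\hat u=0$.

Otherwise, choose a power of two $L\in[C_0\Lambda,2C_0\Lambda)$. Let $\theta$ have a support $J$ of size $k\ge1$, with $\|\theta\|_1=\|\hat u\|_1$. Assign $\mathcal H\theta$ to the copy $(L,J)$ and zero to the others.

The rounds before $L$ cost at most $\sqrt L\|\mathcal H\theta\|$. On the remaining rounds, Lemma 2.1 applies with $\nu\le\|\mathcal H\theta\|+2^{-L/2}\|\hat u\|_1$. Its log-determinant is at most $k\log(1+2^L\|\mathcal H\|_F^2)=O(kL)$, and $\log(1+\nu/\varepsilon')=O(kL)$ as well. For a sufficiently large absolute $C_0$, the contribution of $2^{-L/2}\|\hat u\|_1$ is at most $\varepsilon$. Thus

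$$\mathcal R(\mathcal H\theta)\le2\varepsilon+C\sqrt{k\Lambda}\,\|\mathcal H\theta\|.$$

For the realized gradients and predictions, $\mathcal R$ is affine. Averaging over the random vector of Lemma B.1 gives

$$\mathcal R(z)\le2\varepsilon+C\sqrt{3(m+2)\Lambda}\,\Big(\|z\|+R\sqrt{\tfrac2{m+2}}\Big).$$

Let $\sigma_n$ decrease to $\rho_n(V)$. If $m\ge1$, use $m+2\le3m$. If $m=0$, use $\|z\|\le R$. In both cases the stated bound follows. $\square$
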